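# A polynomial-time learner for intersections of halfspaces on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the intersection of two halfspaces, and any function of a fixed number of halfspaces, can be learned to error $\epsilon$ from uniformly random examples on $\{-1,1\}^n$ in time polynomial in $n$ and $1/\epsilon$. Weights and thresholds are arbitrary. Earlier algorithms for this problem need time exponential in $1/\epsilon$, or membership queries. Our learner also tolerates arbitrary labels: for every fixed $\gamma>0$ it reaches error $(1+\gamma)\,\mathrm{opt}+\epsilon$, which to our knowledge is new on the hypercube even for one halfspace. Both results hold for every unknown distribution whose density with respect to the uniform one is polynomially bounded. They extend to multiclass data whose labels only rule classes out.

## 1 Introduction

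One halfspace can be learned by linear programming. For the intersection of two, polynomial-time algorithms are known only under strong assumptions, and even the uniform distribution on the hypercube has resisted. Klivans, O'Donnell and Servedio [20] learn any function of $K$ halfspaces under this distribution in time $n^{O(K^2/\epsilon^2)}$. This is polynomial for constant $\epsilon$, but no better than exhaustive search at $\epsilon=1/\sqrt n$. Gopalan, Klivans and Meka [14] obtain time $\mathrm{poly}(n,1/\epsilon)$ for fixed $K$ with membership queries. As far as we know, whether random examples suffice has remained open even for $K=2$.

The methods that work for Gaussian or log-concave data rely on few points lying near any hyperplane. The hypercube lacks this property. Take $n$ even and
$$u(x)=\sum_i x_i+2^{-n}\sum_i w_ix_i,\qquad |w_i|\le 1 .$$
On the slice $\sum_i x_i=0$, which has mass of order $1/\sqrt n$, the sign of $u$ is decided by $w$. Yet $w$ moves the normal vector by an exponentially small amount. Such slices can be nested, and boosting concentrates the examples on them.

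We give a polynomial-time algorithm for every fixed $K$. Boosting produces distributions of density at most $1/\tau$, with $\tau$ polynomial in $\epsilon$. We prove that, for any given halfspace, the departures of such a distribution from the uniform one that matter are confined to $O(\log(n/\tau))$ directions. We also compute a polynomial list of candidates for these directions. In logarithmic dimension exhaustive search is affordable, and in the remaining directions polynomials of constant degree suffice.

The same algorithm gives an approximation scheme for agnostic learning. This carries the scheme of Daniely [10], for one halfspace on the sphere, to the hypercube and to functions of halfspaces.

Section 2 reviews earlier work. Section 3 sets up the problem and records standard tools. Section 4 constructs the learner and derives the consequences for ordinary and partial labels. Section 5 lists the questions that remain.

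## 2 Related work

Baum [4] learns the intersection of two halfspaces through the origin under any centrally symmetric distribution. Blum and Kannan [5] and Vempala [25] handle a fixed number of halfspaces on the ball and under log-concave distributions. Diakonikolas, Ma, Ren and Tzamos [13] handle two halfspaces with a margin, when the distribution factors across the relevant plane and its complement. None of these covers arbitrary halfspaces on the hypercube. With no assumption on the distribution, Alman, Patel and Servedio [1] need time $2^{\tilde O(\sqrt n)}$ for fixed $K$. Sign-representing an intersection of two halfspaces can require degree $\Omega(n)$ [24].

With arbitrary labels, polynomial regression [19] gives error $\mathrm{opt}+\epsilon$ on the hypercube in time $n^{\mathrm{poly}(K/\epsilon)}$. For one halfspace through the origin, polynomial time suffices for error $O(\mathrm{opt})+\epsilon$ under isotropic log-concave distributions [2], and for $(1+\gamma)\mathrm{opt}+\epsilon$ on the sphere [10]. The known guarantees for one halfspace on the hypercube are weaker. De, Diakonikolas, Feldman and Servedio [11] obtain
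$$2^{-\Omega(\log^{1/3}(1/\mathrm{opt}))}+\epsilon ,$$
and Chandrasekaran, Klivans, Stavropoulos and Vasilyan [6] obtain $\mathrm{opt}^{\Omega(1)}+\epsilon$ in fully polynomial time. The latter result also allows corrupted points, which we do not treat.

Labels that only exclude classes are studied in [8, 9, 18, 21]. We use the encoding of Chen et al. [8], in which a vector $z$ marks the excluded classes and an ordinary one-hot label $y$ becomes $z=1-y$.

Several known ideas enter our proofs. The coupling in Section 4.1 is Marton's [22]. The principle that a dense set is atypical in only logarithmically many directions goes back to Chang [7]. Controlling all one-dimensional moments by a semidefinite relaxation is standard in robust statistics [17]. The exchange argument in Section 4.2 is the one used for barycentric spanners [3]. Diakonikolas, Iakovidis, Kane and Zarifis [12] enlarge a subspace by conditioning on its cells, as we do in Section 4.3, for Gaussian data and with running time exponential in $1/\epsilon$. The update in Section 4.5 is that of multicalibration [16].

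## 3 Formulation

### 3.1 General setting

Let $U$ be the uniform distribution on $\{-1,1\}^n$. A distribution $\mu$ is **$\tau$-dense** if $\mu(x)\le 2^{-n}/\tau$ for all $x$. If also $\mu(C)\ge a$, then the conditional distribution $\mu|C$ is $a\tau$-dense.

There are $q$ classes. Let $\mathcal F$ be the set of classifiers
$$f(x)=G\big(1[u_1(x)>0],\dots,1[u_K(x)>0]\big),$$
where the $u_i$ are affine and $G:\{0,1\}^K\to[q]$ is arbitrary. An example is a pair $(x,z)$ with $z\in\{0,1\}^q$, where $z_i=1$ says that class $i$ has been ruled out. Examples are drawn independently from an unknown distribution. The loss of a classifier $h$, and the best loss in the class, are
$$\ell(h)=\mathbb E\,z_{h(x)},\qquad \mathrm{opt}=\min_{f\in\mathcal F}\ell(f).$$

We adopt the following conventions.

1. The numbers $K,q,\gamma$, and all accuracy parameters in Sections 3.2–4.4, are constants. We put $L=\log(2n/\tau)$. In those sections *polynomial* means $e^{O(L)}=(2n/\tau)^{O(1)}$.
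2. Procedures access $\mu$ only through samples. They estimate expectations of polynomially bounded quantities to inverse-polynomial accuracy. Every failure probability can be made as small as desired at polylogarithmic cost, so we suppress these probabilities.
3. To *check* that $\mu(C)\ge a$ means to run a sampling test that accepts if this holds and rejects if $\mu(C)<a/2$.

### 3.2 Linear forms on the hypercube

A **form** is an affine function $u(x)=w_0+\langle w,x\rangle$. We use the Euclidean inner product on coefficients, so $\|u\|^2=\mathbb E_Uu^2$. For any function $g$, write $\|g\|_\mu=(\mathbb E_\mu g^2)^{1/2}$.

A **space** is a linear subspace of forms that contains the constants, has dimension $O(L)$, and is given by a rational basis of polynomial size. A form $r$ orthogonal to a space has no constant term, and we identify it with a vector of $\mathbb R^n$. We write $[t]_T$ for $t$ clipped to $[-T,T]$.

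We use three standard facts about $x\sim U$.

* If $r$ is a unit vector, then $\mathbb E\,r(x)^4\le3$ and $\mathbb E\,r(x)^j\le j^{j/2}$ for even $j$.
* By the Berry–Esseen theorem, every unit vector $r$ and every interval $I$ satisfy
$$U\{r(x)\in I\}\le |I|+2\|r\|_\infty. \tag{3.1}$$
* By the Hanson–Wright inequality and its small-ball corollary [23], there is an absolute $c_1>0$ such that every orthogonal projection $P$ of rank $k$, every $y\in\mathbb R^n$ and every $0<t<1$ satisfy
$$U\{\|Px\|^2\le(1-t)k\}\le 2e^{-c_1t^2k},\qquad U\{\|Px-y\|^2<k/4\}\le 2e^{-c_1k}. \tag{3.2}$$

Put $R_n=(n+2)!$. Call a form $u$ **admissible** if $\|u\|\le R_n$ and $|u(x)|\ge1$ on the whole hypercube.

**Lemma 3.1.**

1. *Every halfspace on the hypercube equals $1[u>0]$ for an admissible $u$.*
2. *Fix $T,\rho>0$. Given a space $V$ and samples from $\mu$, one can compute in polynomial time a list of forms in $V$ with coefficients at most $R_n$ in absolute value, called a **$(T,\rho)$-net**, with the following property. For every $v\in V$ with $\|v\|\le R_n$, some listed $\hat v$ satisfies*
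$$\mu\{|[\hat v]_T-[v]_T|>\rho\}\le\rho .$$
3. *Fix $K,T,\Lambda,\eta$. There is an even $d$ with the following property. For every $\Lambda$-Lipschitz $\Psi:\mathbb R^K\to[0,1]$ there is a polynomial $Q$, of degree at most $d$ and with coefficients $O(1)$, such that $\mathbb E|\Psi(y)-Q(y)|\le\eta$ for every random vector $y$ with $(\mathbb E\,y_i^d)^{1/d}\le T+2\sqrt d$ for all $i$.*

The appendix contains the proof.

## 4 Main Result

Throughout Sections 4.1–4.4, $\mu$ is a $\tau$-dense distribution. We construct polynomially many features whose span approximates every function of $K$ halfspaces under $\mu$ to constant accuracy. Section 4.5 turns these features into a learner.

### 4.1 Directions in which a dense distribution looks uniform

Let $\Delta_\mu(r)$ be the quadratic Wasserstein distance between the law of $r(x)$ under $\mu$ and its law under $U$. Call a space $V$ **$\eta$-tame** for $\mu$ if $\Delta_\mu(r)\le\eta\|r\|$ for all $r\perp V$. Every larger space is then $\eta$-tame too. Tameness gives $\big|\|r\|_\mu-\|r\|\big|\le\eta\|r\|$. So for $\eta\le1$ and $r,s\perp V$,
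$$\|r\|_\mu\le2\|r\|,\qquad |\mathbb E_\mu[rs]-\langle r,s\rangle|\le3\eta\|r\|\|s\|. \tag{4.1}$$

High moments of $\mu$ can be large in many directions. We therefore move each point slightly before taking moments.

**Theorem 4.1.** *Fix $\eta>0$ and an even $d$. One can compute in polynomial time a circuit $\xi:\{-1,1\}^n\to[-1,1]^n$ and a space $V_0$ such that every unit $r\perp V_0$ satisfies:*

1. *$\|r(x)-r(\xi(x))\|_\mu\le\eta/2$;*
2. *$(\mathbb E_\mu\, r(\xi(x))^d)^{1/d}\le2\sqrt d$;*
3. *$\Delta_\mu(r)\le\eta$, so that $V_0$ is $\eta$-tame.*

**Proof.** *Step 1: a reference map.* This map is used only in the analysis. Let $x\sim\mu$ and $b_j=\mathbb E[x_j\mid x_1,\dots,x_{j-1}]$. Form $x'$ with independent coins: if $x_jb_j>0$, flip $x_j$ with probability $|b_j|/(1+|b_j|)$, and otherwise keep it. Given the first $j-1$ coordinates of $x$ and $x'$, the bit $x'_j$ is unbiased. Hence $x'\sim U$.

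Put $\xi^*(x)=\mathbb E[x'\mid x]\in[-1,1]^n$. Then $|x_j-\xi_j^*|\le2|b_j|$. Pinsker's inequality and the chain rule give $\sum_j\mathbb E\,b_j^2\le2\,\mathrm{KL}(\mu\|U)\le2L$. Together with Jensen's inequality, this yields
$$\mathbb E_\mu\|x-\xi^*\|^2\le8L,\qquad \mathbb E_\mu P(\xi^*)\le\mathbb E_UP(x)\quad\text{for every convex }P. \tag{4.2}$$

*Step 2: computing $\xi$.* Fix $\zeta>0$ and a finite set $\Phi$ of convex univariate polynomials of degree at most an even number $d'$. These are chosen in Step 4.

Let $\mathcal M$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials in $w\in\mathbb R^n$ of degree at most $d'$ that are nonnegative on squares and have absolute value at most $1$ on monomials. It contains evaluation at every unit vector. For $\tilde{\mathbb E}\in\mathcal M$ and $\varphi\in\Phi$, put
$$P(y)=\tilde{\mathbb E}\,\varphi(\langle w,y\rangle).$$
The second derivative of $P$ in a direction $e$ is $\tilde{\mathbb E}[\varphi''(\langle w,y\rangle)\langle w,e\rangle^2]$. A nonnegative univariate polynomial is a sum of squares, so $P$ is convex. Its gradient on $[-1,1]^n$ has norm at most some $\Gamma=n^{O(1)}$.

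Start from $\xi(x)=x$. Call $\mathbb E_\mu P(\xi)-\mathbb E_UP(x)$ the *excess* of $P$. For each $\varphi$ the excess is linear in $\tilde{\mathbb E}$, and its coefficients can be estimated from samples. Maximizing it over $\mathcal M$ is a bounded semidefinite program of polynomial size. Half of the uniform measure on $[-1,1]^n$ gives an explicit interior point. So in polynomial time we either find a $P$ of excess at least $\zeta/2$, or stop knowing that every excess is at most $\zeta$.

In the first case, replace $\xi$ by $\xi-\frac{\zeta}{2\Gamma^2}\nabla P(\xi)$, clipped to $[-1,1]^n$. Convexity and (4.2) give
$$\mathbb E_\mu\langle\nabla P(\xi),\xi-\xi^*\rangle\ge\mathbb E_\mu P(\xi)-\mathbb E_\mu P(\xi^*)\ge\zeta/2 .$$
Clipping does not increase the distance to $\xi^*$. Hence $\mathbb E_\mu\|\xi-\xi^*\|^2$ falls by at least $\zeta^2/(4\Gamma^2)$. We round to an inverse-polynomial grid after each step, losing at most half of this decrease.

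By (4.2) there are polynomially many steps, each adding one layer to the circuit. At the end,
$$\mathbb E_\mu\|x-\xi\|^2\le32L,\qquad \mathbb E_\mu\varphi(r(\xi))\le\mathbb E_U\varphi(r(x))+\zeta \tag{4.3}$$
for all $\varphi\in\Phi$ and all unit vectors $r$.

*Step 3: computing $V_0$.* By (4.3), the matrix $\mathbb E_\mu(x-\xi)(x-\xi)^\top$ has $O(L)$ eigenvalues above $\zeta$.

The same holds for $I-\mathbb E_\mu xx^\top$. Indeed, let $\Pi$ project onto $k$ of its eigenvectors with eigenvalue above $\zeta$. Then $\mathbb E_\mu\|\Pi x\|^2\le(1-\zeta)k$. By Markov's inequality, $\|\Pi x\|^2\le(1-\zeta/2)k$ on a set of $\mu$-mass at least $\zeta/2$. Now (3.2) gives $\tau\zeta/2\le2e^{-c_1\zeta^2k/4}$, so $k=O(L)$.

Estimate both matrices to within $\zeta/2$ in operator norm. Let $V_0$ be spanned by the constants and by rational approximations of the eigenvectors with estimated eigenvalue above $2\zeta$. Every unit $r\perp V_0$ then satisfies
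$$\|r(x)-r(\xi)\|_\mu^2\le3\zeta,\qquad\|r\|_\mu^2\ge1-3\zeta,$$
and therefore
$$\mathbb E_\mu r(\xi)^2\ge1-2\sqrt{3\zeta}. \tag{4.4}$$

*Step 4: the constants.* There is an $m=m(\eta)$ with the following property. Let $X=r(x)$ for a unit vector $r$ and $x\sim U$, in any dimension. If the first $m$ moments of a variable $Y$ are within $1/m$ of those of $X$, then the laws of $X$ and $Y$ are within Wasserstein distance $\eta/2$.

To see this, suppose there are counterexamples $(X_m,Y_m)$ for all $m$. Along a subsequence, $X_m$ converges in law and in all moments to a sub-Gaussian limit. This limit is determined by its moments, so $Y_m$ also converges to it, in law and in second moment. Both sequences then converge to it in Wasserstein distance, a contradiction.

Take an even $d'>\max(m,d)$ and put $\theta=(d')^{-d'/2}/(2m)$. Choose $A>0$ so large that the polynomials
$$\pm t^j+At^2+\theta t^{d'},\qquad 1\le j\le m,$$
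are convex. Let $\Phi$ consist of these and $t^d$. For $Y=r(\xi)$, (4.3) and (4.4) give
$$|\mathbb EY^j-\mathbb EX^j|\le A(1-\mathbb EY^2)+\theta\,\mathbb EX^{d'}+\zeta\le2A\sqrt{3\zeta}+\frac1{2m}+\zeta .$$
Choose $\zeta$ so small that this is at most $1/m$ and $\sqrt{3\zeta}\le\eta/2$. Then property 1 holds. Property 2 follows from (4.3) with $\varphi=t^d$, and property 3 follows from the triangle inequality. ∎

### 4.2 Forms that nearly vanish on most of the mass

A tame space locates a slice such as $\sum_ix_i=0$ only approximately, and we need exponential precision. We first show that there are few independent slices. Call a form $u$ **thin** if $\mu\{|u|>1\}\le\delta_1$, where $\delta_1$ is the absolute constant of the next lemma.

**Lemma 4.2.** *There are an absolute $\delta_1>0$ and an integer $m=O(L)$ such that, among any $m$ thin forms, one is within distance $10$ of the span of the others and the constants.*

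**Proof.** Suppose that $u_1,\dots,u_m$ violate this. Fix $J\subseteq[m]$ with $|J|\ge m/2$. Let $A_J$ be the matrix whose rows are the linear parts of the $u_a$ with $a\in J$.

Each diagonal entry of $(A_JA_J^\top)^{-1}$ is the inverse squared distance from one row to the span of the others. So the trace is at most $|J|/100$. Hence some number $k\ge|J|/2$ of the squared singular values of $A_J$ are at least $50$. Let $P$ project onto the corresponding right singular vectors.

Let $S_J$ be the set of points at which $|u_a|\le1$ for all $a\in J$. Any $x,x^0\in S_J$ satisfy
$$\|P(x-x^0)\|^2\le\|A_J(x-x^0)\|^2/50\le4|J|/50<k/4 .$$
By (3.2), $U(S_J)\le2e^{-c_1m/4}$.

By Markov's inequality, with $\mu$-probability at least $1/2$ a point lies in some $S_J$ with $|J|\ge(1-2\delta_1)m$. Writing $H$ for the binary entropy in nats, we obtain for $\delta_1\le1/4$
$$\tfrac12\le\tau^{-1}e^{H(2\delta_1)m}\cdot2e^{-c_1m/4}.$$
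This is false if $H(2\delta_1)\le c_1/8$ and $m$ is a large enough multiple of $L$. ∎

**Theorem 4.3.** *There is an absolute $\delta\in(0,1)$ for which one can compute, in polynomial time, a space $V$ such that every admissible $u$ satisfies*
$$\mu\{|u|\le\delta\cdot\mathrm{dist}(u,V)\}\le1-\delta . \tag{4.5}$$

**Proof.** Let $V_0$ be $\delta$-tame, and put $T=\delta^{-1/4}$. We keep a list of fewer than $m$ thin forms, initially empty. Let $V$ be the sum of $V_0$ and their span.

*The procedure.* For every $\hat v$ in a $(T,\delta)$-net of $V$, do the following.

1. Estimate the vector $-\mathbb E_\mu\big[[\hat v(x)]_T\,x\big]$ to within $\delta$, and let $\hat r$ be the projection of the estimate onto $V^\perp$.
2. Let $\hat u$ be $25(\hat v+\hat r)$, with each coefficient rounded to the nearest multiple of $1/(n+1)$.
3. Run a sampling test that passes if $\mu\{|\hat u|>1\}\le\delta_1/2$ and fails if $\hat u$ is not thin. Accept $\hat u$ if it passes and $\mathrm{dist}(\hat u,V)\ge20$.

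If nothing is accepted, output $V$. Otherwise add one accepted form to the list. If the list now has $m$ members, delete one that is within distance $10$ of the sum of $V_0$ and the span of the others. Lemma 4.2 provides such a member. Then repeat.

*Running time.* Consider the volume of the parallelepiped spanned by the projections of the listed forms onto $V_0^\perp$, starting from $1$ for the empty list. An addition multiplies it by at least $20$, and a deletion divides it by at most $10$. So it at least doubles in each iteration. Every listed form has norm $2^{O(n\log(2n))}$, so there are $O(mn\log(2n))$ iterations. The rounding keeps all bit lengths polynomial.

*Correctness.* Suppose that an admissible $u$ violates (4.5) for the current $V$. We show that some candidate is accepted. In this part all implied constants are absolute.

Put $\sigma=\mathrm{dist}(u,V)$. Since $|u|\ge1$ everywhere, $\sigma\ge1$. Write $u/\sigma=v+r$ with $v\in V$ and $r\perp V$. Then $\|r\|=1$ and $\|v\|\le R_n$. Take the net point $\hat v$ for $v$, and put $g=[\hat v]_T$.

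Outside a set of mass $2\delta$ we have $|g+[r]_T|\le2\delta$. Hence
$$\|g+[r]_T\|_\mu\le2\delta+2T\sqrt{2\delta}.$$
The map $t\mapsto t-[t]_T$ is $1$-Lipschitz and is at most $t^2/T$ in absolute value. So tameness gives $\|r-[r]_T\|_\mu\le\delta+\sqrt3/T$. Together,
$$\|g+r\|_\mu=O(\delta^{1/4}).$$
By (4.1), every unit $s\perp V$ satisfies
$$\langle\hat r,s\rangle=-\mathbb E_\mu[gs]+O(\delta)=\mathbb E_\mu[rs]+O(\delta^{1/4})=\langle r,s\rangle+O(\delta^{1/4}).$$
Thus $\|\hat r-r\|=O(\delta^{1/4})$. Using (4.1) again, $\|g+\hat r\|_\mu=O(\delta^{1/4})$.

By Chebyshev's inequality, outside a set of mass $O(\sqrt\delta)$ we have both $|g+\hat r|\le1/50$ and $|\hat r|\le T-1$. At such points $|g|<T$, so $g=\hat v$ and $|25(\hat v+\hat r)|\le1/2$. Rounding changes each value, and the form itself in norm, by at most $1/2$. Therefore
$$\mu\{|\hat u|>1\}=O(\sqrt\delta),\qquad \mathrm{dist}(\hat u,V)\ge25\|\hat r\|-\tfrac12 .$$
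For a small enough absolute $\delta$, the form $\hat u$ is accepted. ∎

### 4.3 A margin on almost all of the mass

Theorem 4.3 gives every admissible form a margin, relative to its distance from $V$, on a $\delta$ fraction of the mass. We now raise this fraction to $1-\eta$, at the price of producing a list of spaces. Fix $\eta\in(0,1)$ and put
$$c=\min(\delta,\eta/100),\qquad F_u(V)=\mu\{|u|\le c\cdot\mathrm{dist}(u,V)\}.$$
Enlarging $V$ cannot increase $F_u(V)$. If $u$ is admissible and $F_u(V)>0$, then $\mathrm{dist}(u,V)\ge1$.

**Lemma 4.4.** *There is a $\kappa=\kappa(\eta)>0$ with the following property. Given a $1$-tame space $V$, one can compute in polynomial time a list of spaces containing $V$ such that, for every admissible $u$ with $F_u(V)>\eta$, some listed $V^+$ satisfies*
$$\mathrm{dist}(u,V^+)^2\le(1-\kappa^2)\,\mathrm{dist}(u,V)^2 .$$

**Proof.** Put
$$T=1+4/\sqrt\eta,\qquad N=\lceil2T/c\rceil,\qquad a=\frac{\eta}{4N},\qquad b=\frac c2\sqrt{\eta/8}.$$
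Split $[-T,T]$ into $N$ intervals of length at most $c$. For a form $\hat v$, the preimages of these intervals under $[\hat v]_T$ are its *cells*. The list consists of two kinds of spaces:

* $V+\mathrm{span}(x_j)$, for each coordinate $j$;
* $V+V_C$, for each cell $C$ of each form in a $(T,c)$-net of $V$ that passes the check $\mu(C)\ge a$. Here $V_C$ is a $b$-tame space for $\mu|C$, computed by Theorem 4.1.

Write $u/\mathrm{dist}(u,V)=v+r$ with $v\in V$ and a unit $r\perp V$. It suffices to find a listed space onto which $r$ has a projection of norm at least $\kappa$. If $|r_j|>c$ for some $j$, the first kind gives norm at least $c$. So assume that $\|r\|_\infty\le c$.

By (4.1), $\mu\{|r|>T-1\}\le\eta/4$. Where $|v+r|\le c$ and $|r|\le T-1$, we have $[v]_T=v$. So for the net point $\hat v$ of $v$, the event
$$E=\{|[\hat v]_T+r|\le2c\}$$
has mass at least $\eta-\eta/4-c\ge\eta/2$. Some cell $C$ of $\hat v$ therefore satisfies
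$$\mu(E\cap C)\ge\tfrac\eta4\,\mu(C)+a .$$
In particular $\mu(C)\ge a$. Under $\mu|C$, the form $r$ lies in a fixed interval of length $5c$ with probability at least $\eta/4$.

Extend this interval by $c$ at each end. By (3.1), its probability under $U$ is at most $9c\le\eta/8$. In any coupling, the two values of $r$ therefore differ by at least $c$ with probability at least $\eta/8$. Hence $\Delta_{\mu|C}(r)\ge2b$.

Let $r_1$ be the projection of $r$ onto $V+V_C$, and put $r_2=r-r_1$. Since $r_1\perp V$, (4.1) gives $\|r_1\|_{\mu|C}\le2\|r_1\|/\sqrt a$. Since $r_2\perp V_C$, we have $\Delta_{\mu|C}(r_2)\le b$. By the triangle inequality,
$$2b\le\Delta_{\mu|C}(r)\le\frac{2\|r_1\|}{\sqrt a}+b+\|r_1\| .$$
So we may take $\kappa=\min\{c,\ b/(1+2/\sqrt a)\}$. ∎

**Theorem 4.5.** *One can compute in polynomial time a list of spaces such that every admissible $u$ has $F_u(V)\le\eta$ for some listed $V$.*

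**Proof.** We describe a *phase*. It takes a $1$-tame space $V$ and returns a polynomial list of spaces containing it. For every admissible $u$, one of these spaces $V''$ will satisfy
$$F_u(V'')\le\max\{\eta,\ F_u(V)-\delta\eta/4\}. \tag{4.6}$$
Given this, start from a $1$-tame space and apply $\lceil4/(\delta\eta)\rceil$ phases, each to every space returned by the previous one. The number of phases is constant. So the dimensions remain $O(L)$, the list remains polynomial, and the theorem follows.

Put $\beta=\delta\eta/8$, and fix $\theta\in(0,1/4]$ with $256\theta^2/c^2\le\beta/2$. Choose a constant $t$ with $(1-\kappa^2)^{t/2}\le\theta$. A phase has two parts.

1. Apply Lemma 4.4 recursively to depth $t$. List every space met, including $V$.
2. For each such space $V'$ and each $\hat v$ in a $(1,\min\{c/8,\beta/2\})$-net of $V'$, put $C=\{|\hat v|\le c/2\}$. If $C$ passes the check $\mu(C)\ge\eta/2$, list the sum $V''$ of $V'$ and the space that Theorem 4.3 gives for $\mu|C$.

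Fix $u$, and put $\sigma=\mathrm{dist}(u,V)$. If a space from the first part has $F_u\le\eta$, then (4.6) holds. Otherwise $\sigma\ge1$, and Lemma 4.4 gives a listed $V'$ with
$$\mathrm{dist}(u,V')\le\theta\sigma,\qquad F_u(V')>\eta .$$
Write $u/\sigma=v+r$ with $v\in V'$ and $r\perp V'$. By (4.1), $\mu\{|r|>c/8\}\le\beta/2$. Let $\hat v$ be the net point of $v$, and let $C$ be its set. Outside a set of mass $\beta$,
$$|u(x)|\le c\sigma/4\ \Longrightarrow\ x\in C\ \Longrightarrow\ |u(x)|\le c\sigma . \tag{4.7}$$
The first implication gives $\mu(C)\ge F_u(V')-\beta\ge\eta/2$, so the corresponding $V''$ is listed. The second gives $\mu(C)\le F_u(V)+\beta$.

Consider the event counted by $F_u(V'')$. By the first implication in (4.7), its part outside $C$ has mass at most $\beta$. By (4.5) for $\mu|C$, and since $c\le\delta$, its part inside $C$ has mass at most $(1-\delta)\mu(C)$. Hence
$$F_u(V'')\le\beta+(1-\delta)\mu(C)\le F_u(V)+2\beta-\delta\eta/2=F_u(V)-\delta\eta/4 .$$
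This proves (4.6). ∎

### 4.4 Features for functions of halfspaces

**Theorem 4.6.** *Fix $K$ and $\eta\in(0,1)$. From samples of a $\tau$-dense distribution $\mu$, one can compute in polynomial time a family of circuits $\phi:\{-1,1\}^n\to[-1,1]$ such that every $\{0,1\}$-valued function $f$ of $K$ halfspaces has coefficients $a_\phi$ with:*

1. *$\mathbb E_\mu\big|f-\sum_\phi a_\phi\phi\big|\le\eta$;*
2. *$\sum_\phi|a_\phi|\le B$, where $1\le B\le(2n)^{O(1)}$ depends only on $n,K,\eta$.*

**Proof.** Put $\eta'=\eta/(8K)$. Apply Theorem 4.5 with $\eta'$, and let $c$ be the corresponding constant. Put $T=1+2/\sqrt{\eta'}$. Take $d$ from Lemma 3.1(3), with $\Lambda=K/c$ and accuracy $\eta/2$. Apply Theorem 4.1 with this $d$ and accuracy $c\sqrt{\eta'}/2$, obtaining $\xi$ and $V_0$.

Add $V_0$ to every listed space, and let $\mathcal N$ be the union of $(T,c/4)$-nets of the resulting spaces. For every tuple $(\hat v_1,\dots,\hat v_K)\in\mathcal N^K$, take as features all monomials of degree at most $d$ in
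$$[\hat v_1]_T/T,\ \dots,\ [\hat v_K]_T/T,\ \xi_1,\ \dots,\ \xi_n .$$
There are polynomially many features.

Let $u$ be admissible, and let $V$ be a listed space with $F_u(V)\le\eta'$. Put $\sigma=\max\{1,\mathrm{dist}(u,V)\}$. Write $u/\sigma=v+r$ with $v\in V$ and $r\perp V$, so $\|r\|\le1$. Let $\hat v$ be the net point of $v$. Each of the following fails on mass at most $\eta'$:

* $|v+r|>c$, by the choice of $V$, or by admissibility if $\sigma=1$;
* $|r|\le T-1$, by (4.1);
* $|[\hat v]_T-[v]_T|\le c/4$, by the net property;
* $|r(x)-r(\xi)|\le c/4$, by Theorem 4.1(1).

Where the first two hold, $[v]_T+r$ has the sign of $u$ and absolute value above $c$. Where all four hold,
$$y=[\hat v]_T+r(\xi)$$
has the sign of $u$ and absolute value above $c/2$. Moreover, $(\mathbb E_\mu y^d)^{1/d}\le T+2\sqrt d$ by Theorem 4.1(2).

Now let $f=G(1[u_1>0],\dots,1[u_K>0])$ with the $u_i$ admissible, and construct $y_1,\dots,y_K$ in this way. Let $\psi$ equal $0$ below $-c/2$ and $1$ above $c/2$, and be linear in between. Let $\Psi(y)$ be the multilinear extension of $G$ evaluated at $(\psi(y_1),\dots,\psi(y_K))$.

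Then $\Psi$ is $(K/c)$-Lipschitz with values in $[0,1]$, and $f=\Psi(y)$ outside a set of mass $4K\eta'=\eta/2$. The polynomial $Q$ of Lemma 3.1(3) therefore satisfies $\mathbb E_\mu|f-Q(y)|\le\eta$. Expanding $Q(y)$ in the features gives coefficients of total size $O((T+\sqrt n)^d)$. ∎

The degree $d$ does not depend on $\tau$. The density affects only the length of the lists and the cost of computing $\xi$, and both grow polynomially in $1/\tau$. We can therefore afford to take $\tau$ proportional to $\epsilon$.

### 4.5 Learning from excluded classes

We keep an estimate $p_i(x)\in[0,1]$ of the probability that class $i$ is ruled out at $x$, and predict the class with the smallest estimate. Put
$$h(x)=\arg\min_ip_i(x),\qquad\omega(x)=\min_ip_i(x),\qquad\lambda_i(x)=\omega(x)/p_i(x).$$
Ties are broken by index, and $\lambda_i=1$ when $p_i=0$. Thus $0\le\lambda_i\le1$ and $\lambda_ip_i=\omega$.

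**Theorem 4.7.** *Fix $K$, $q$ and $\gamma\in(0,1]$. There is an algorithm that, given $\tau,\epsilon\in(0,1]$ and examples $(x,z)$ from any distribution whose $x$-marginal is $\tau$-dense:*

1. *runs in time $(2n/(\tau\epsilon))^{O(1)}$;*
2. *with probability at least $0.99$, outputs a circuit $h$ with $\ell(h)\le(1+\gamma)\,\mathrm{opt}+\epsilon$.*

**Proof.** Put $\eta=\gamma/(4q(q+1))$. Let $B$ be the bound of Theorem 4.6, and put $\alpha=\epsilon/(8qB)$. Start with $p_i=0$ for all $i$.

*One round.* Give an example the weight
$$\epsilon+\omega(x)+\sum_i\lambda_i(x)z_i\ \in[\epsilon,\,q+2].$$
Let $M$ be the mean weight, and let $\mu$ be the $x$-marginal of the reweighted distribution. Then $\mu$ is $\tau\epsilon/(q+2)$-dense, and we can sample it by rejection. Compute the features of Theorem 4.6 for $\mu$.

The *tests* for class $i$ are $\lambda_i$, $1[h=i]$, and $\lambda_i\phi$ for each feature $\phi$. For each class $i$ and each of its tests $t$, estimate $\mathbb E[(z_i-p_i)t]$ to within $\alpha/4$, under the original distribution. If all estimates are below $3\alpha/4$ in absolute value, output $h$. Otherwise take one that is not, and add $\pm\frac\alpha2t$ to $p_i$ with the sign of the estimate. Clip the result to $[0,1]$ and round it to a grid of mesh at most $\alpha^2/32$.

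*Running time.* The chosen test has true correlation at least $\alpha/2$ in absolute value. So the update lowers $\sum_i\mathbb E(z_i-p_i)^2$ by at least $\alpha^2/8$, and there are at most $8q/\alpha^2$ updates. The features are explicit circuits that do not call the $p_i$. Each round therefore adds only a polynomial number of gates to the circuit for $(p_1,\dots,p_q)$.

*Accuracy.* At termination, $|\mathbb E[(z_i-p_i)t]|\le\alpha$ for every class $i$ and each of its tests $t$. The tests $1[h=i]$ and $\lambda_i$ give
$$\ell(h)\le\mathbb E\,\omega+q\alpha,\qquad M\le(q+1)\,\mathbb E\,\omega+q\alpha+\epsilon . \tag{4.8}$$
Let $f\in\mathcal F$ be optimal. Put $f_i=1[f=i]$, and let $g_i$ be its approximation from Theorem 4.6. Since $|\lambda_i(p_i-z_i)|\le\omega+\lambda_iz_i$, which is at most the weight,
$$\mathbb E[\lambda_i(p_i-z_i)f_i]\le\mathbb E[\lambda_i(p_i-z_i)g_i]+M\,\mathbb E_\mu|f_i-g_i|\le B\alpha+\eta M .$$
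Sum over $i$, using $\sum_i\lambda_ip_if_i=\omega$ and $\sum_i\lambda_iz_if_i\le z_{f(x)}$. This gives
$$\mathbb E\,\omega\le\mathrm{opt}+qB\alpha+q\eta M .$$
Insert the bound on $M$ from (4.8), and use $q\eta\le1/8$. Then
$$(1-\gamma/4)\,\mathbb E\,\omega\le\mathrm{opt}+\frac\epsilon8+\frac{q\alpha+\epsilon}8\le\mathrm{opt}+\frac\epsilon2 .$$
Hence $\ell(h)\le(1+\gamma)\,\mathrm{opt}+2\epsilon/3+\epsilon/8\le(1+\gamma)\,\mathrm{opt}+\epsilon$. ∎

### 4.6 Ordinary labels and partial labels

With an ordinary label, rule out every other class. Then $\ell(h)$ is the usual misclassification error.

**Corollary 4.8.** *Fix $K$, $q$ and $\gamma>0$. Let $x$ follow any unknown $\tau$-dense distribution on $\{-1,1\}^n$. The uniform distribution is the case $\tau=1$.*

1. *Every function of $K$ halfspaces, and in particular every intersection of two, can be learned to error $\epsilon$ from random examples in time $\mathrm{poly}(n,1/\tau,1/\epsilon)$.*
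2. *With arbitrary labels, error $(1+\gamma)\,\mathrm{opt}+\epsilon$ can be reached in time $\mathrm{poly}(n,1/\tau,1/\epsilon)$.*
3. *Suppose that the true class is $f(x)$ for some $f\in\mathcal F$, and that it is never ruled out. Suppose also that, at every $x$, each wrong class is ruled out with probability at least $\nu$. Then $f$ can be learned to error $\epsilon$ in time $\mathrm{poly}(n,1/\tau,1/\epsilon,1/\nu)$.*

**Proof.** The second statement is Theorem 4.7, and the first is its case $\mathrm{opt}=0$. In the third, $\mathrm{opt}=0$ and $\ell(h)\ge\nu\Pr[h\ne f]$, so we run the algorithm with accuracy $\nu\epsilon$. ∎

The first statement removes $1/\epsilon$ from the exponent in [20], and removes the queries of [14] for the uniform distribution. The second improves the guarantee $\mathrm{opt}^{\Omega(1)}+\epsilon$ of [6] for label noise. The third uses the small ambiguity condition of [9, 21]. It covers $q$-class linear classifiers, since these are functions of $\binom q2$ halfspaces.

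## 5 Conclusion

Functions of a fixed number of halfspaces are learnable on the hypercube in time polynomial in the dimension and the inverse error. The same holds on every subset of inverse-polynomial density, and under arbitrary labels up to a factor $1+\gamma$. Three questions remain.

1. Our exponent depends on $K$, $q$ and $\gamma$, and we have not estimated it. An exponent independent of $K$ would learn noisy parities of every fixed size with one fixed exponent, which is not known to be possible. What is the right dependence?
2. Our hypothesis is a circuit. For $K=1$, can error $O(\mathrm{opt})+\epsilon$ be reached in polynomial time with a halfspace as the output?
3. Lemma 4.2 has no direct analogue for strongly biased coordinates, where each coordinate gives a thin form. Does the result hold for every product distribution, as it does with queries [14]? The distribution-free problem also remains open for $K=2$.

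## Appendix: Proof of Lemma 3.1

1. After a small shift of the threshold and a rescaling, the halfspace is represented by a solution of the system $\pm u(x)\ge1$, which has one inequality for each point. The vectors $(1,x)$ span $\mathbb R^{n+1}$, so this polyhedron has a vertex. By Cramer's rule, each coordinate of a vertex is at most $(n+1)!$ in absolute value. The vertex is an admissible form.

2. Partition $\mathbb R$ into $(-\infty,-T)$, $[T,\infty)$ and $O(1)$ half-open intervals of length at most $\rho$. For $v,v'\in V$, consider the set of points at which they fall in different intervals. This set is a fixed Boolean combination of $O(1)$ halfspaces defined by forms in $V$. So these sets form a class of VC dimension $O(L)$.

   By the $\epsilon$-net theorem [15], with probability at least $1/2$ a sample of $O(L)$ points meets every such set of mass above $\rho$. There are $e^{O(L)}$ assignments of intervals to the sample points. For each one, use linear programming to list a form in $V$ with coefficients bounded by $R_n$ that realizes it, if one exists.

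   Any $v\in V$ with $\|v\|\le R_n$ has the same assignment as some listed $\hat v$. The two forms then fall in the same interval outside a set of mass $\rho$. Taking the union over independent repetitions reduces the failure probability.

3. By the multivariate Jackson theorem, some polynomial $Q$ of degree at most $d$ is within $C_K\Lambda R/d$ of $\Psi$ on $[-R,R]^K$. We may assume $\eta\le1$. Choose $R=\eta d/(2C_K\Lambda)$. Then the error on the box is at most $\eta/2$, and $|Q|\le2$ there.

   Chebyshev's extremal inequality, applied on each line through the origin, gives $|Q(y)|\le2(2\|y\|_\infty/R)^d$ outside the box. Hence
$$\mathbb E|\Psi(y)-Q(y)|\le\frac\eta2+3K\left(\frac{2(T+2\sqrt d)}R\right)^d .$$
   Since $R$ is proportional to $d$, the last term is at most $\eta/2$ for a large even $d$. The coefficients of $Q$ are $O(1)$, because $Q$ has fixed degree and is bounded on a fixed box. ∎

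## References

1. J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
2. P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
3. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
4. E. Baum. A polynomial time algorithm that learns two hidden unit nets. *Neural Computation*, 1990.
5. A. Blum, R. Kannan. Learning an intersection of a constant number of halfspaces over a uniform distribution. *J. Comput. Syst. Sci.*, 1997.
6. G. Chandrasekaran, A. Klivans, K. Stavropoulos, A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. Preprint, 2025.
7. M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.
8. J. Chen, Z. Dai, J. Duan, Q. Hu, R. Li, H. Matzinger, I. Popescu, H. Zhai. A cost-reducing partial labeling estimator in text classification problem. arXiv:1906.03768, 2019.
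9. T. Cour, B. Sapp, B. Taskar. Learning from partial labels. *JMLR*, 2011.
10. A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.
11. A. De, I. Diakonikolas, V. Feldman, R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 2014.
12. I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.
13. I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. *COLT*, 2025.
14. P. Gopalan, A. Klivans, R. Meka. Learning functions of halfspaces using prefix covers. *COLT*, 2012.
15. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
16. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
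17. S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
18. T. Ishida, G. Niu, W. Hu, M. Sugiyama. Learning from complementary labels. *NeurIPS*, 2017.
19. A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
20. A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. *J. Comput. Syst. Sci.*, 2004.
21. L.-P. Liu, T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.
22. K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 1996.
23. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
24. A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 2013.
25. S. Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. *J. ACM*, 2010.
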